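\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of strong uniform consistency for quantile-based entropy estimators under length-biased sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Length-biased samples arise whenever large units are more likely to be observed than small ones. For such samples, Pavithradas and Rajesh stated almost sure rates for two estimators of quantile-based Shannon entropy. We give a short, self-contained proof of both rates under weaker assumptions. The main step is a deterministic inequality that makes limit theorems for sample quantiles and kernel estimators unnecessary. As in the original proofs, the rates concern integrals over a trimmed range. We show by examples that they fail without trimming, and we prove a corrected bound for the untrimmed first estimator.
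\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent
The differential entropy $-\int f\log f$ of \citet{shannon} measures the uncertainty in a random variable $X$ with density $f$. Let $F$ be the distribution function of $X$, let $Q(u)=\inf\{x:F(x)\ge u\}$, and write $fQ(u)=f(Q(u))$. In terms of the quantile density $q=1/fQ$, the entropy takes the form studied by \citet{sunoj},
\begin{equation}\label{xi}
\xi=\int_0^1\log q(u)\,du .
\end{equation}
Under length-biased sampling, $X$ is non-negative with finite mean $\mu$, and one observes instead a variable $Y$ with density $yf(y)/\mu$. Estimators of $F$, $Q$ and $f$ for this model are due to \citet{cox}, \citet{sen} and \citet{jones}, respectively.

\citet{akbari} constructed two estimators of $q$ from these, and \citet{PR} substituted them into \eqref{xi}. For sample size $n$ and bandwidth $h_n$, put
\[
b_n=\sqrt{\frac{\log\log n}{n}},\qquad a_n=h_n^2\vee\frac{b_n}{h_n}.
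\]
Theorems 3.1 and 3.2 of \citet{PR} assert the almost sure rates $\mathcal O(a_n\gamma_n^{-1})$ and $\mathcal O(a_n)$, where $\gamma_n$ is a lower threshold for the density. Their treatment of the logarithm follows \citet{BE}. The substantial estimates, namely uniform rates for the estimators of $fQ$ and $Q$, are imported from Lemma A.2 and Remark 3 of \citet{akbari}. We know these two results only as quoted by \citet{PR}, and we use neither.

Our simplification is to avoid asking how far the sample quantile $Q_n(u)$ is from $Q(u)$, a question that is delicate where $f$ is small. It is immediate that $F(Q_n(u))$ is close to $u$, and this is enough, because
\begin{equation}\label{key}
|f(x)-f(y)|\le \frac{h^2}{2}\sup|f''|+\frac2h\,|F(x)-F(y)|\qquad\text{for all }h>0 .
\end{equation}
The two terms on the right give the two terms of $a_n$. Inequality \eqref{key} is an integrated form of the inequality of \citet{glaeser} for non-negative functions, and we prove it in a few lines. Non-negativity and smoothness have been combined before in entropy estimation, by \citet{jiao} and \citet{han}, to obtain risk bounds for ordinary samples.

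Section \ref{sec2} defines the quantile density estimators and proves the standard bounds that we need. Section \ref{sec3} proves the two theorems. Section \ref{sec4}, which is not needed for those proofs, examines what happens without trimming. Section \ref{sec5} concludes.

\section{Quantile density estimation}\label{sec2}
\noindent
Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and let $Y_{1:n}<\dots<Y_{n:n}$ be the first $n$ of them in increasing order. We write $h=h_n$, and $\|\cdot\|$ denotes the supremum norm. Cox's estimator of $F$ is
\[
F_n(x)=\frac{\mu_n}{n}\sum_{i=1}^n\frac{\mathbf 1\{Y_i\le x\}}{Y_i},
\qquad \mu_n=\frac{n}{\sum_{i=1}^nY_i^{-1}} .
\]
With $T_k=F_n(Y_{k:n})$, Sen's estimator is $Q_n(u)=Y_{k:n}$ for $T_k\le u<T_{k+1}$, and $Q_n(u)=Y_{1:n}$ for $u<T_1$. Jones's estimator with kernel $K$ is
\[
f_n(x)=\frac1h\int K\Big(\frac{x-y}{h}\Big)\,dF_n(y).
\]
The two estimators of \citet{akbari} are
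\[
q_{1n}(u)=\frac1{f_nQ_n(u)},\qquad
q_{2n}(u)=\frac1h\int_0^1K\Big(\frac{p-u}{h}\Big)\,dQ_n(p).
\]

\section*{Assumptions}
\begin{enumerate}
\item $K$ has bounded variation and is zero outside $(-1,1)$, with $\int K=1$ and $\int tK(t)\,dt=0$.
\item $E\,Y^{-2}<\infty$.
\item $f$ is twice differentiable on $\mathbb R$, and $M=\|f''\|<\infty$.
\item $Q'=q$ is positive on $(0,1)$, and $q''$ exists and is bounded on compact subintervals.
\item $a_n\to0$.
\end{enumerate}

\section*{Remark}
\noindent
Assumptions (1)--(4) follow from those with the same numbers in \citet{PR}. Assumption (5) combines their sixth assumption with their standing condition $h_n\to0$. Their fifth assumption is not needed. Note that (3) implies (2). Indeed $f$ vanishes on $(-\infty,0)$, so $f(x)\le Mx^2/2$, and hence $E\,Y^{-2}=\mu^{-1}\int x^{-1}f(x)\,dx<\infty$.

\section*{Preliminary bounds}
\noindent
Every error will be bounded in terms of $D_n=\|F_n-F\|$. By definition, $F_n(Q_n(u))$ differs from $u$ by at most one jump of $F_n$. Since $F$ is continuous, no jump exceeds $2D_n$. Hence
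\begin{equation}\label{FQ}
|F(Q_n(u))-u|\le3D_n,\qquad 0<u<1 .
\end{equation}
The next lemma is the integration by parts argument of \citet{nadaraya}.

\begin{lemma}\label{smooth}
Assume (1). Let $\Phi$ and $\Psi$ be non-decreasing and right-continuous on $[x-h,x+h]$, with $|\Psi-\Phi|\le d$ and $|\Phi'''|\le L$ there. Then, for either sign,
\[
\Big|\frac1h\int K\Big(\pm\frac{y-x}{h}\Big)\,d\Psi(y)-\Phi'(x)\Big|\le C_K\Big(\frac dh+Lh^2\Big),
\]
where $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}
By integration by parts, replacing $\Psi$ by $\Phi$ costs at most $d/h$ times the total variation of $K$. The result is $\int K(\pm t)\Phi'(x+ht)\,dt$. By Taylor's formula and (1), this is within $\frac12Lh^2\int|K|$ of $\Phi'(x)$.
\end{proof}

The only probabilistic input is the following bound. It is not new: see \citet{horvath} for the asymptotics of $F_n$, and \citet{LT} for general laws of the iterated logarithm. For completeness we give the usual symmetrization proof.

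\begin{lemma}\label{lil}
Under (2), $D_n=\mathcal O(b_n)$ a.s.
\end{lemma}

\begin{proof}
Put $Z_i(x)=Y_i^{-1}\mathbf 1\{Y_i>x\}$ and $S_n=\sum_{i\le n}(Z_i-EZ_i)$. As $EZ_i=(1-F)/\mu$, we have
\[
F-F_n=\frac{\mu_n}{n}\big(S_n-(1-F)S_n(0)\big),
\]
and $\mu_n\to\mu$ a.s. So it suffices to show that $E\sup_{n\ge3}\|S_n\|/(nb_n)<\infty$. By symmetrization, at the cost of a factor $2$, we may replace $S_n$ by $R_n=\sum_{i\le n}\sigma_iZ_i$, where the $\sigma_i$ are independent random signs.

Let $V=\sup_N N^{-1}\sum_{i\le N}Y_i^{-2}$. The maximal inequality for averages gives $P(V>t)\le E\,Y^{-2}/t$, so $E\sqrt V<\infty$. Now condition on the $Y_i$. L\'evy's inequality states that, for independent symmetric summands, the largest norm of a partial sum exceeds $s$ with at most twice the probability that the norm of the full sum does. We apply it once in $n$ and once in $x$, since the values $R_N(x)$ are the partial sums of the $\sigma_i/Y_i$ in decreasing order of $Y_i$. Together with Hoeffding's inequality, this gives
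\[
P_\sigma\Big(\max_{n\le N}\|R_n\|>s\Big)
\le4P_\sigma\Big(\Big|\sum_{i\le N}\frac{\sigma_i}{Y_i}\Big|>s\Big)\le8e^{-s^2/(2NV)} .
\]
Take $N=2^k$ and $s=t\sqrt{2^kV\log k}$, and sum over $k\ge2$. For $2^{k-1}<n\le2^k$ we have $\sqrt{2^k\log k}\le Cnb_n$ with an absolute constant $C$. Therefore
\[
P_\sigma\Big(\sup_{n\ge3}\frac{\|R_n\|}{nb_n}>Ct\sqrt V\Big)\le8\sum_{k\ge2}k^{-t^2/2}.
\]
The right side is integrable over $t\ge2$. So the conditional mean of the supremum is at most a constant times $\sqrt V$, and its mean is finite.
\end{proof}

\section{Entropy estimation}\label{sec3}
\noindent
For a measurable set $A\subset(0,1)$, define
\[
\xi(A)=\int_A\log q(u)\,du,\qquad \hat\xi_j(A)=\int_A\log q_{jn}(u)\,du,\quad j=1,2.
\]
The statements in \citet{PR} need interpretation. They take suprema of integrals that have no free variable, and they do not define $\gamma_n$. The proof of the first theorem works on a set $A_n$ where $fQ\ge\gamma_n$, and the proof of the second works on $[\epsilon,1-\epsilon]$. We state the theorems on these ranges, and Section \ref{sec4} shows that a restriction is necessary. We also allow the threshold to be imposed on the estimated density, as in \citet{BE}.

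\begin{theorem}\label{thm1}
Assume (1) and (3), and let $\gamma_n>0$ satisfy $a_n\gamma_n^{-1}\to0$. Let $A_n$ be either $\{u:fQ(u)\ge\gamma_n\}$ or $\{u:f_nQ_n(u)\ge\gamma_n\}$. Then
\[
\sup_{A\subset A_n}\big|\hat\xi_1(A)-\xi(A)\big|
\le\sup_{u\in A_n}\Big|\log\frac{q_{1n}(u)}{q(u)}\Big|
=\mathcal O(a_n\gamma_n^{-1})\quad a.s.
\]
\end{theorem}

\begin{proof}
We first prove \eqref{key}. Put $m=Mh^2/2$. Taylor's formula gives
\[
0\le f(x\pm h)\le f(x)\pm hf'(x)+m,
\]
so $h|f'|\le f+m$. The locally Lipschitz function $f\vee m$ has derivative $f'\mathbf 1\{f>m\}$ almost everywhere, and this is at most $2f/h$ in absolute value. Integrating from $x$ to $y$ and using $0\le(f\vee m)-f\le m$, we get \eqref{key}.

Now write
\[
f_nQ_n-fQ=(f_nQ_n-fQ_n)+(fQ_n-fQ).
\]
Bound the first term by Lemma \ref{smooth} with $\Psi=F_n$ and $\Phi=F$, and the second by \eqref{key} and \eqref{FQ}. This gives
\begin{equation}\label{delta}
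\delta_n:=\sup_{0<u<1}|f_nQ_n(u)-fQ(u)|\le(C_K+6)\Big(\frac{D_n}{h}+Mh^2\Big).
\end{equation}
By Lemma \ref{lil}, $\delta_n=\mathcal O(a_n)$ a.s. Thus, for large $n$, both $fQ$ and $f_nQ_n$ are at least $\gamma_n/2$ on $A_n$. Their logarithms therefore differ there by at most $2\delta_n/\gamma_n$.
\end{proof}

The second estimator is handled by the same preliminary bounds. Since (3) implies (2), the next theorem applies in particular under (1), (3) and (4), the hypotheses of \citet{PR}, whenever the asserted rate tends to zero.

\begin{theorem}\label{thm2}
Assume (1), (2), (4) and (5). For every $0<\epsilon<1/2$,
\[
\sup_{A\subset[\epsilon,1-\epsilon]}\big|\hat\xi_2(A)-\xi(A)\big|
\le\sup_{\epsilon\le u\le1-\epsilon}\Big|\log\frac{q_{2n}(u)}{q(u)}\Big|
=\mathcal O(a_n)\quad a.s.
\]
\end{theorem}

\begin{proof}
Since $Q$ is continuous, $Q(F(x))=x$ whenever $0<F(x)<1$. So for large $n$ and all $p\in[\epsilon/2,1-\epsilon/2]$, \eqref{FQ} and Lemma \ref{lil} give
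\[
|Q_n(p)-Q(p)|=|Q(F(Q_n(p)))-Q(p)|\le3D_n\max_{[\epsilon/4,\,1-\epsilon/4]}q=\mathcal O(b_n).
\]
Lemma \ref{smooth} with $\Psi=Q_n$ and $\Phi=Q$ now yields $q_{2n}-q=\mathcal O(a_n)$ uniformly on $[\epsilon,1-\epsilon]$. There $q$ is bounded away from zero, and $a_n\to0$, so the logarithms also differ by $\mathcal O(a_n)$.
\end{proof}

In both proofs the exceptional null set is that of Lemma \ref{lil}, which involves neither $h_n$ nor $\gamma_n$. Both may therefore depend on the data, provided the conditions on them hold almost surely.

\section{Analysis without trimming}\label{sec4}
\noindent
In this section $\hat\xi_j$ stands for $\hat\xi_j((0,1))$.

\subsection{A bound on the whole interval}
\noindent
Since \eqref{delta} holds on all of $(0,1)$, it also controls $\hat\xi_1$. A signed kernel can make the logarithm undefined, so we impose a positivity condition, which the Epanechnikov kernel satisfies. The partition argument below is a standard device in kernel regression; see \citet{DW}.

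\begin{theorem}\label{thm3}
Assume (1), (3) and (5). Suppose that $K\ge0$, and that $K\ge c$ on $[-r,r]$ for some $c,r>0$. Then $\xi$ is finite and, for any $0<\gamma_n\le1$,
\[
|\hat\xi_1-\xi|=\mathcal O(a_n\gamma_n^{-1}+\gamma_n)\quad a.s.
\]
If $X$ is bounded, then $|\hat\xi_1-\xi|=\mathcal O(a_n)$ a.s.
\end{theorem}

\begin{proof}
If $s,t>0$ and $|s-t|\le\delta$, then $|\log(s/t)|\le\log(1+\delta/s)+\log(1+\delta/t)$. The jumps of $F_n$ decrease from left to right, so the set $\{u:Q_n(u)=Y_{k:n}\}$ has length at most twice the jump at $Y_{k:n}$. Also $\log(1+z)\le\gamma x+ze^{-\gamma x}$ for $z,\gamma,x\ge0$, and $F_n$ has mean $\mu_n$. Hence
\begin{align*}
\int_0^1\Big|\log\frac{q_{1n}}{q}\Big|\,du
&\le\int\log\Big(1+\frac{\delta_n}{f}\Big)dF+2\int\log\Big(1+\frac{\delta_n}{f_n}\Big)dF_n\\
&\le\gamma(\mu+2\mu_n)+\delta_n\int\frac{e^{-\gamma x}}{f}\,dF+2\delta_n\int\frac{e^{-\gamma x}}{f_n}\,dF_n .
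\end{align*}
The first integral in the last line is at most $1/\gamma$. On $I_j=[jrh,(j+1)rh)$ we have $f_n\ge(c/h)\int_{I_j}dF_n$, so the second is at most
\[
\frac hc\sum_{j\ge0}e^{-\gamma jrh}\le\frac1c\Big(h+\frac1{r\gamma}\Big).
\]
Since $\log q_{1n}$ takes finitely many finite values, $\xi$ is finite. Taking $\gamma=\gamma_n$ proves the first bound. If $X\le R$, take $\gamma=0$. The two integrals are then at most $R$ and $(h+R/r)/c$.
\end{proof}

For these kernels the untrimmed estimator is therefore strongly consistent. It has the rate $\mathcal O(a_n\gamma_n^{-1})$ whenever $X$ is bounded or $\gamma_n=\mathcal O(a_n^{1/2})$.

\subsection{An oscillating tail}
\noindent
The exponent $1/2$ cannot be lowered. Let $\gamma_n=a_n^\theta$ with $0\le\theta<1/2$, and fix $0<\eta<1-2\theta$. Choose a density $f\in C^2(\mathbb R)$, positive exactly on $(0,\infty)$, with
\[
f(x)=x^{-2-\eta}(2+\sin x^2)\qquad\text{for large }x.
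\]
Take $K=\frac12\mathbf 1_{(-1,1)}$ and $h=1/\log n$, so that $a_n=h^2$ for large $n$. The mean is finite, and the first three assumptions and both bandwidth conditions of \citet{PR} hold. The following estimates hold a.s.\ for large $n$.

Put $\bar f(x)=(F(x+h)-F(x-h))/(2h)$. Then $f_n\le\bar f+D_n/h\le\bar f+h^6$. Since $\int|\bar f'|\le1/h$, the function $\psi=\log(\bar f+h^6)$ has total variation at most $h^{-7}$. For $U$ uniform on $(0,1)$, \eqref{FQ} shows that the distribution function of $Q_n(U)$ is within $3D_n$ of $F$. Integration by parts gives
\[
\hat\xi_1\ge-\int\psi\,dF-3D_nh^{-7}.
\]
For $x>0$ let $\rho(x)=\bar f(x)+h^6e^{-h^3x}$. Then $\psi(x)\le h^3x+\log\rho(x)$ and $\int_0^\infty\rho\le1+h^3$. Using $f\log(f/\rho)\ge2f-2\sqrt{f\rho}$, we obtain
\[
\hat\xi_1-\xi\ge\int_0^\infty f\log\frac f\rho\,dx-\mathcal O(h^3)
\ge\int_0^\infty\big(\sqrt f-\sqrt\rho\,\big)^2dx-\mathcal O(h^3).
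\]
Because $|\int_a^b\sin y^2\,dy|\le1/a$ for $0<a<b$, we have $x^{2+\eta}\rho(x)\ge3/2-o(1)$ on $[1/h,2/h]$. On the other hand, $x^{2+\eta}f(x)\le5/4$ on a proportion of this interval that is bounded away from zero. Thus $\hat\xi_1-\xi\ge c'h^{1+\eta}$ for some $c'>0$, whereas $a_n\gamma_n^{-1}=h^{2-2\theta}=o(h^{1+\eta})$.

\subsection{Densities with a jump at the boundary}
\noindent
Assumption (3) forces $\inf_{0<u<1}fQ(u)=0$. To allow $fQ$ to be bounded away from zero, or $q''$ to be bounded on all of $(0,1)$, one might require (3) only on the support of $f$. The untrimmed statements then fail because of boundary bias, a known defect of such estimators \citep[see][]{JN}.

Indeed, let $X$ be uniform on $[1,2]$, so that $q=1$ and $\xi=0$. Take $K=\frac12\mathbf 1_{(-1,1)}$ and $h=n^{-1/5}$, so that $a_n=o(h)$. Let $\kappa(u)\in[\frac12,1]$ be the proportion of $[u-h,u+h]$ that lies in $[0,1]$. By \eqref{FQ}, $|Q_n-Q|\le3D_n$, so both $f_nQ_n$ and $q_{2n}$ equal $\kappa+\mathcal O(a_n)$ uniformly. Since $\int_0^1\log\kappa=-2(1-\log2)h$, we get
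\[
\hat\xi_1\sim2(1-\log2)h,\qquad\hat\xi_2\sim-2(1-\log2)h\qquad a.s.
\]
Neither is $\mathcal O(a_n)$.

Under this reading (3) no longer implies (2), but $f$ is still bounded, and Theorem \ref{thm2} remains true with boundedness of $f$ in place of (2). To see this, put $r_n=\mu_n/\mu$. Now $E\,Y^{-3/2}<\infty$, so the Marcinkiewicz--Zygmund strong law gives $r_n-1=o(n^{-1/3})$ a.s. This is $o(a_n)$, because $a_n^3\ge b_n^2$. Let $x_0=Q(\epsilon/4)>0$. The bound for $S_n$ in Lemma \ref{lil}, applied with the bounded weights $1/(Y_i\vee x_0)$, gives
\[
1-F_n=r_n(1-F)+\mathcal O(b_n)\qquad\text{uniformly on }[x_0,\infty).
\]
Hence $F_n(x_0)\to\epsilon/4$, and the jumps of $F_n$ beyond $x_0$ are $\mathcal O(b_n)$. For large $n$ and uniformly in $p\in[\epsilon/2,1-\epsilon/2]$, it follows that $Q_n(p)>x_0$ and $F_n(Q_n(p))=p+\mathcal O(b_n)$. Therefore $Q_n(p)=\Phi(p)+\mathcal O(b_n)$, where $\Phi(p)=Q(1-(1-p)/r_n)$. On this interval $\Phi'=q+o(a_n)$ and $\Phi'''=\mathcal O(1)$, so Lemma \ref{smooth} finishes the proof as before.

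\section{Conclusion}\label{sec5}
\noindent
Both rates of \citet{PR} are deterministic consequences of the bound $\|F_n-F\|=\mathcal O(b_n)$. For the first estimator, inequality \eqref{key} replaces any analysis of the quantile process and controls $f_nQ_n-fQ$ on the whole unit interval. The stated rates require trimming in general. Without it, the first estimator still converges at rate $\sqrt{a_n}$ for the usual non-negative kernels, and at rate $a_n$ when $X$ is bounded.

\end{document}
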